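# Federated Learning with Differential Privacy from Plain Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

***Abstract*—Federated learning is random by nature: devices sample their records, perform unequal amounts of work, and drop out. Privacy accountants use this randomness to reduce the noise added to gradients or uploads. This paper proves that it can replace that noise. Plain stochastic gradient descent (SGD), started from a Gaussian initialization and never perturbed again, outputs a differentially private model when the gradient covariance is nondegenerate. The loss may be any analytic function, convex or not. The step size must be small and the dataset large, by amounts that depend only polylogarithmically on the training time and the failure probability. The guarantee is the full Gaussian privacy curve, with a sharp leading constant. We derive a personalized federated scheme for arbitrary local workloads. On well-conditioned data, choosing the step size and stopping time suffices to reach the optimal rates of private convex optimization, up to logarithmic factors.**

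## I. Introduction

Federated learning lets devices train models together while their records stay local [2]. Since the uploaded models can still reveal those records, devices usually enforce differential privacy (DP) by adding Gaussian noise to every gradient [3] or every upload.

Hu, Guo, Li, Pei and Gong [1] observed that a federated system already contains much uncertainty. Local solvers sample records at random, workloads vary, and devices drop out. Their personalized scheme credits this uncertainty in the privacy accountant and so adds less noise. Its protection nevertheless rests on a Gaussian mechanism in every round. We ask whether the randomness of the solver can itself be the mechanism. For SGD, this question was raised and studied experimentally by Hyland and Tople [4].

There are three obstacles. First, sampling noise is discrete. From a fixed starting point, SGD has finitely many possible outputs, and neighboring datasets generally give different supports. Second, a random initialization does not obviously help, because training contracts it exponentially fast while each record is used again and again. Third, diffusion approximations control smooth test functions over limited times, whereas DP concerns all events, including very rare ones.

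We show that SGD regenerates its initial noise. Consider a block of steps started from a narrow Gaussian. Up to a negligible error in total variation, its output is a random center plus an independent Gaussian *of the same width*. The center is itself nearly Gaussian, with the covariance of the sampling noise. The argument can therefore be repeated, and the centers form a hidden sequence of private mechanisms.

For $n$ records and $N$ steps, the final model is then as private as a Gaussian mechanism with signal-to-noise ratio

$$\mu\approx\frac{\sqrt N}{n}\,\sup_w\big\|C(w)^{-1/2}\big(g(w)-g'(w)\big)\big\|.$$

Here $g$ and $g'$ are the gradients of the two exchanged records, and $C$ is the gradient covariance of the dataset. Our contributions are the following.

- We prove this guarantee for the exact output of SGD, without convexity or any density assumption on the gradients (Theorem 4).
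- We show that under strong convexity the privacy parameter stops growing after a mixing time (Theorem 5).
- We give an end-to-end guarantee for personalized federated learning (Theorem 6). One scalar test turns it into worst-case DP.
- We show that the leading constant is sharp, that the initialization and covariance conditions cannot be dropped, and that the accuracy matches that of noisy SGD.

Sections II and III give the background and the setting, and Section IV presents the scheme. Sections V and VI analyze convergence and privacy, and Section VII evaluates the bounds. Section VIII discusses earlier work, and Section IX concludes.

## II. Preliminaries

Let $\Phi$ be the standard normal distribution function, and put

$$\delta_\mu(\epsilon):=\Phi(-\epsilon/\mu+\mu/2)-e^{\epsilon}\Phi(-\epsilon/\mu-\mu/2).$$

A pair of laws $(P,P')$ satisfies $\mu$-Gaussian differential privacy ($\mu$-GDP) if $P(E)\le e^\epsilon P'(E)+\delta_\mu(\epsilon)$ for all events $E$ and all $\epsilon\ge0$, and likewise with the two laws exchanged. Equivalently, they are at least as hard to distinguish as $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$ [5].

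We call a pair *$\mu$-GDP up to $\delta$* if it becomes $\mu$-GDP after each law is changed by at most $\delta$ in total variation (TV). Such a pair satisfies $(\epsilon,\delta_\mu(\epsilon)+(1+e^\epsilon)\delta)$-DP for every $\epsilon\ge0$.

**Theorem 1** (Composition [5]). *GDP is preserved by post-processing. If the $j$-th output of an adaptive mechanism is $\mu_j$-GDP for every value of the earlier outputs, then the whole sequence is $(\sum_j\mu_j^2)^{1/2}$-GDP.*

**Theorem 2** (Log-concave comparison [6]). *Let $F_0,F_1$ be $\gamma$-strongly convex on a convex subset of $\mathbb R^d$, and let $F_1-F_0$ be $G$-Lipschitz there. The laws on that set with densities proportional to $e^{-F_0}$ and $e^{-F_1}$ are $(G/\sqrt\gamma)$-GDP.*

We also use Cauchy's estimates, the Schwarz lemma and the following fact. If $\psi$ is holomorphic and $|\psi|\le E$ on the closed disc of radius $9$, then

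$$|\psi(1)-\psi(0)|\le\tfrac14\big(E-|\psi(0)|\big).\tag{1}$$

This is the Borel–Carathéodory inequality, applied after a rotation that makes $\psi(0)\ge0$.

On $\mathbb C^d$, the norm is Hermitian and $z\cdot x=\sum_jz_jx_j$ is bilinear. Throughout, $Z$ is a standard Gaussian vector in $\mathbb R^d$ with density $\varphi$, and $O(\cdot)$ hides absolute constants.

## III. Problem Setting

Device $t$ holds $n_t$ records $(x_t^i,y_t^i)$ and learns a model $w_t\in\mathbb R^d$. With $W=[w_1,\dots,w_M]$, the personalized learning problem of [1], [7] is

$$\min_{W,\ \Omega\succ0,\ \operatorname{tr}\Omega=1}\ \sum_{t=1}^M\sum_{i=1}^{n_t}\ell_t(w_t^Tx_t^i,y_t^i)+\varrho\operatorname{tr}(W\Omega^{-1}W^T).$$

Fix $\Omega$ and the other columns of $W$. Let $g_t^i$ be the gradient, with respect to $w_t$, of the $i$-th loss plus $1/n_t$ times the regularizer.

Our analysis does not use the linear form of the model. We study the general recursion

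$$w_0\sim\mathcal N(\bar w,\sigma_0^2I),\qquad w_{k+1}=w_k-h\,g_k(w_k),\tag{2}$$

where the subscript now counts steps. The vector fields $g_k$ are drawn independently from a law $\nu$. A neighboring dataset gives a law $\nu'$ with $\mathrm{TV}(\nu,\nu')\le q$. For uniform sampling from $n$ records, one of which is replaced, $q=1/n$. Minibatches and random data augmentation also fit (2). Define

$$C(w):=\operatorname{Cov}_\nu g(w),\qquad \Delta(w):=\mathbb E_{\nu'}g(w)-\mathbb E_\nu g(w).$$

The assumptions are needed only near a Borel set $\mathcal W$ in which training takes place. Let $\mathcal W_r$ be its open $r$-neighborhood in $\mathbb R^d$.

**Assumption 1.** *There are $r,\lambda>0$ such that, for every $m\in\mathcal W_r$:*

*(i) every field drawn from $\nu$ or $\nu'$ extends holomorphically to the complex ball $\|w-m\|<r$, with $\|g\|\le1$ there;*

*(ii) $C(m)\succeq\lambda I$.*

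Taking traces shows that $\lambda\le1/d$. After rescaling, (i) holds for any finite dataset and real-analytic loss when $\mathcal W$ is bounded. This includes logistic regression and networks with tanh, softplus or GELU activations. Corollary 1 weakens (i) to finitely many derivatives.

Condition (ii) says that the records disagree in every direction. In logistic regression with labels of conditional variance at least $s$, the population gradient covariance dominates $s\,\mathbb E xx^T$ at every $w$. Thus $\lambda\asymp1/d$ is the natural size for well-spread unit features.

The quantity that governs privacy is

$$\mu_*:=\sup_{m\in\mathcal W_r}\|C(m)^{-1/2}\Delta(m)\|\le 2q/\sqrt\lambda .$$

## IV. Privacy-Preserving Distributed Framework

### A. Threat Model and Design Goals

As in [1], the server and the other devices are honest but curious. They see every upload, and they may know every record except the target. We also let them know who dropped out and how many steps each device ran. They do not see a device's random starting point, sampled indices or intermediate iterates. Arithmetic is over the reals.

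The goal is to protect each record while leaving all gradients and uploads unperturbed.

### B. Proposed Privacy-Preserving Scheme

Device $t$ performs $N_t^k$ steps in round $k$, where $N_t^k=0$ denotes a dropout. The schedule is arbitrary, provided that it is independent of the data and of the solver's coins, and that $\sum_kN_t^k\le T$.

**Algorithm 1** Personalized Learning with Plain Local SGD

1. **for** $k=1$ to $K$ **do**
2. &emsp;the server broadcasts $W$ and $\Omega$;
3. &emsp;**for all** devices $t$ with $N_t^k\ge1$ **in parallel do**
4. &emsp;&emsp;draw a starting point $w\sim\mathcal N(w_t,\sigma_0^2I)$;
5. &emsp;&emsp;repeat $N_t^k$ times: draw $i$ uniformly and set $w\leftarrow w-hg_t^i(w)$;
6. &emsp;&emsp;upload $w$ exactly;
7. &emsp;the server updates $W$ and $\Omega$ from the uploads.

The server may use any update rule, such as the closed-form update of $\Omega$ in [1] followed by a projection that keeps $W$ and $\Omega^{-1}$ bounded.

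The width $\sigma_0$ is not calibrated to the privacy budget. For fixed $d$ and $\lambda$, it need only be a polylogarithmic multiple of the step size $h$. Line 4 is repeated in each round because an exact upload reveals the state. A run that releases only its final model needs a single initialization.

## V. Convergence Analysis

The local solver is ordinary SGD, so its usual analysis applies [8], [9]. We record the bounds needed in Section VII.

**Assumption 2.** *The set $\mathcal W$ is convex with diameter $D$, every step maps $\mathcal W$ into itself, and $\Pr(w_0\notin\mathcal W)\le\delta$.*

For example, a sufficiently large ball is invariant for a Lipschitz loss with $\ell_2$ regularization and a small step size.

**Theorem 3** (Standard convergence rates). *Let Assumptions 1 and 2 hold with $\mathbb E_\nu g=\nabla F$, and let $N$ be uniform on $\{0,\dots,T-1\}$. Conditionally on $w_0\in\mathcal W$,*

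$$\mathbb E\|\nabla F(w_N)\|^2\le\frac D{hT}+\frac h{2r}.$$

*If $F$ is convex, then also $\mathbb EF(w_N)-\inf_{\mathcal W}F\le D^2/(2hT)+h/2$.*

*Proof:* On $\mathcal W$ we have $\|g\|\le1$ and, by Cauchy's estimate, $\|\nabla g\|\le1/r$. Hence

$$\mathbb EF(w_{k+1})\le\mathbb EF(w_k)-h\,\mathbb E\|\nabla F(w_k)\|^2+h^2/(2r).$$

For convex $F$ and any $w\in\mathcal W$,

$$\mathbb E\|w_{k+1}-w\|^2\le\mathbb E\|w_k-w\|^2-2h\,\mathbb E[F(w_k)-F(w)]+h^2 .$$

Sum each inequality over $k<T$, and note that $F$ varies by at most $D$ on $\mathcal W$. ∎

## VI. Privacy Analysis

Assumption 1 is in force throughout this section. Fix a horizon $T\ge1$, a failure probability $\delta\in(0,1/2]$ and a tolerance $\eta\in(0,1]$. Put

$$L:=\log\frac{eT}{\lambda\delta\eta},\qquad \Lambda:=\frac{dL}\lambda,\qquad \bar\mu:=\mu_*+\frac{\eta q}{\sqrt\lambda}\le\frac{3q}{\sqrt\lambda}.$$

For a sufficiently small absolute constant $c>0$, we require

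$$h\le\frac{c\,r\,\eta^4}{\Lambda^5},\qquad q\le\frac{c\,\eta}{\Lambda^2},\qquad \sigma_0\ge\frac{h\Lambda^{3/2}}{c\,\eta}.\tag{3}$$

We will show that $N\le T$ steps cost $\bar\mu\sqrt N$. The proof uses the parameters

$$\kappa:=c_1\eta,\qquad R^2:=C_1dL,\qquad b:=\Big\lceil\frac{R^6}{\lambda^3\kappa^2}\Big\rceil,$$

$$\sigma:=h\sqrt{b\lambda},\qquad a:=\frac h\sigma=\frac1{\sqrt{b\lambda}},\qquad S:=\frac1{qabR}.$$

The constants are chosen in this order: $c_1$ small, then $C_1\ge16$ large, then $c$ small. The constants in $O(\cdot)$ do not depend on these choices. Since $R^2/\lambda=C_1\Lambda$ and $b\le2C_1^3\Lambda^3/\kappa^2$, the definitions and (3) give

$$b(aR)^3\le\kappa,\quad ab\ge\frac R{\sqrt\lambda},\quad \frac{bh}r\le(aR)^2,\quad S\ge2,\quad h\le\sigma\le\sigma_0.\tag{4}$$

In particular, $aR$ is small.

A *block* consists of $B\le b$ steps started from $\mathcal N(m,\sigma^2I)$, where $m\in\mathcal W_r$. Write $C=C(m)$ and $f(x):=-g(m+\sigma x)$. In the coordinates $x=(w-m)/\sigma$, the block is

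$$X_0=Z,\qquad X_{k+1}=X_k+af_k(X_k).$$

To treat both datasets at once, let $\nu_s:=\nu+s(\nu'-\nu)$ for complex $s$, and let $\bar f_s:=\int f(0)\,d\nu_s$. Define $U_0:=1$ and

$$U_{k+1}(x,z,s):=\int\chi_f\,U_k(x+af(x),z,s)\,d\nu_s,$$

$$\chi_f:=\exp\Big(a\,z\cdot(f(x)-\bar f_s)-\tfrac{a^2}2\,z\cdot Cz\Big).$$

For real $x$ and $s\in\{0,1\}$, the Markov property gives

$$\mathbb E_{\nu_s}\big[e^{z\cdot(X_B-x)}\mid X_0=x\big]=e^{Ba\,z\cdot\bar f_s+Ba^2z\cdot Cz/2}\,U_B(x,z,s).\tag{5}$$

Thus $U_B$ is the ratio of the block's moment generating function to a Gaussian one. The first lemma controls this ratio even at imaginary $z$, where both functions are extremely small.

**Lemma 1.** *The function $U_B$ is holomorphic on $\{\|x\|<7R,\ \|z\|<6R,\ |s|<S\}$, and $|U_B-1|=O(\kappa B/b)$ there.*

*Proof:* See Appendix A. ∎

We now construct the law of the next center. A *full* block has $B=b$ and $v:=1$. A *final* block has $1\le B\le b$ and $v:=1/2$. In both cases,

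$$V:=Ba^2C+(1-v)I\quad\text{satisfies}\quad \tfrac12I\preceq V\preceq\tfrac2\lambda I .$$

Let $\hat{\mathbb E}$ denote expectation conditional on $\|Z\|\le R$, and put

$$F_s(z):=\hat{\mathbb E}\,U_B(Z+z,z,s),\qquad A_s(x):=\hat{\mathbb E}\,F_s\big(V^{-1/2}(x+iZ)\big).$$

By Lemma 1, these functions are holomorphic for $|s|<S$ and, respectively, $\|z\|<6R$ and $\|x\|<3R$. Both are within $O(\kappa B/b)$ of $1$. Complex conjugation and the symmetry $Z\mapsto-Z$ show that $A_s(x)$ is real, hence positive, for real $x$ and $s$.

Let $\theta:=Ba\,V^{-1/2}(\bar f_1-\bar f_0)$. Then

$$\|\theta\|\le\sqrt B\,\mu_*,\qquad S\|\theta\|\le2\sqrt2/R\le R/4.\tag{6}$$

For $s\in\{0,1\}$, let $\mathcal K_s(m)$ be the law of $m+\sigma(Ba\bar f_0+V^{1/2}x)$, where $x$ has density proportional to

$$\varphi(x-s\theta)\,A_s(x-s\theta)\,\mathbf 1\{\|x\|\le R/2\}.\tag{7}$$

**Lemma 2** (Regeneration). *For $s\in\{0,1\}$, the output of the block under $\nu_s$ is within $\delta/T$ in TV of $\mathcal K_s(m)*\mathcal N(0,v\sigma^2I)$.*

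*Proof:* See Appendix B. ∎

**Lemma 3** (Per-block privacy loss). *The pair $(\mathcal K_0(m),\mathcal K_1(m))$ is $\bar\mu\sqrt B$-GDP.*

*Proof:* It suffices to compare the two densities (7). By (6), the function $G(x,s):=\log A_s(x-s\theta)$ is holomorphic and $O(\kappa B/b)$ for $\|x\|<2R$ and $|s|<S$. The Schwarz lemma in $s$ gives

$$G(x,1)-G(x,0)=O\big(\kappa B/(bS)\big).$$

On the real ball $\|x\|\le R/2$, Cauchy's estimates in $x$ give $\|\nabla_x^2G\|=O(\kappa)$ and

$$\|\nabla_xG(x,1)-\nabla_xG(x,0)\|=O\Big(\frac{\kappa B}{bSR}\Big)=O(\kappa qBa)=O\big(\kappa q\sqrt{B/\lambda}\big).$$

The potentials $\frac12\|x-s\theta\|^2-G(x,s)$, for $s=0,1$, are therefore $(1-O(\kappa))$-strongly convex. Their difference has Lipschitz constant at most $\|\theta\|+O(\kappa q\sqrt{B/\lambda})$.

Theorem 2, (6) and $\mu_*\le2q/\sqrt\lambda$ now give the GDP parameter $\sqrt B\,(\mu_*+O(\kappa)q/\sqrt\lambda)$. For small $c_1$, this is at most $\bar\mu\sqrt B$. ∎

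Chaining the blocks gives the main result.

**Theorem 4** (Privacy of plain SGD). *Let Assumption 1 and (3) hold, and let $N\le T$. Suppose that under each of $\nu$ and $\nu'$, the probability that some iterate $w_0,\dots,w_N$ lies outside $\mathcal W$ is at most $\delta_{\rm out}$. Then the two laws of $w_N$ in (2) are*

$$\sqrt N\Big(\mu_*+\frac{\eta q}{\sqrt\lambda}\Big)\text{-GDP up to }\ \frac{N\delta}T+\delta_{\rm out}.$$

*Proof:* The case $N=0$ is trivial. Otherwise, divide the run into $J=\lceil N/b\rceil$ blocks, of which the last is final and the others are full.

For $s\in\{0,1\}$, define a chain of centers by $m_0\sim\mathcal N(\bar w,(\sigma_0^2-\sigma^2)I)$ and $m_{j+1}\sim\mathcal K_s(m_j)$. If $m_j\notin\mathcal W_r$, set $m_{j+1}=m_j$ instead. Let $Q_j^s$ be the law of $m_j+\sigma Z$ for $j<J$, and of $m_J+\sigma Z/\sqrt2$ for $j=J$. By Lemma 3 and Theorem 1, the pair $(Q_J^0,Q_J^1)$ is $\bar\mu\sqrt N$-GDP.

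Let $P_j^s$ be the law of the true iterate after $j$ blocks, restricted to the event that each of those blocks started in $\mathcal W$. We claim that $P_j^s\le Q_j^s+\mathcal E_j$ for some positive measure $\mathcal E_j$ of mass at most $j\delta/T$. For $j=0$, we have $P_0^s=Q_0^s$.

To pass from $j$ to $j+1$, restrict both sides to $\mathcal W$ and run one block. This does not increase the mass of $\mathcal E_j$. The measure $Q_j^s$ is a mixture of the laws $\mathcal N(m,\sigma^2I)$, and there are two cases.

- If $m\in\mathcal W_r$, drop the restriction and apply Lemma 2. The excess mass is at most $\delta/T$.
- If $m\notin\mathcal W_r$, the restricted component has mass at most $\Pr(\sigma\|Z\|\ge r)\le\Pr(\|Z\|\ge R)\le\delta/T$.

This proves the claim. The law of $w_N$ exceeds $P_J^s$ by a measure of mass at most $\delta_{\rm out}$. It is therefore within $J\delta/T+\delta_{\rm out}$ of $Q_J^s$ in TV. ∎

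The dynamics never amplify a TV error, which is why no stability or convexity is needed. Analyticity can also be relaxed.

**Corollary 1** (Finite smoothness). *Theorem 4 holds with $2N\delta/T$ in place of $N\delta/T$ if Assumption 1(i) is replaced by the following condition. Every field is $C^k$ on $\mathcal W_{2r}$, with $\|\nabla^jg\|\le\frac12\,j!\,(4r)^{-j}$ for $0\le j\le k$, where $k\ge2$ and $(bh/r)^k\le e^{-L/c}$.*

*Proof:* See Appendix C. ∎

In particular, if $T$, $1/\delta$ and $1/h$ are fixed positive powers of $n$ and the other parameters are fixed, a fixed number of derivatives suffices.

**Theorem 5** (Saturation of the privacy loss). *Let Assumptions 1 and 2 and (3) hold. Suppose that every step is a $(1-h\beta)$-contraction of $\mathcal W$, where $\beta>0$. Put*

$$T_0:=\frac1{h\beta}\log\frac{eD\sqrt d}{h\delta^2}.$$

*For every $N\le T$, the two laws of $w_N$ are $\bar\mu\sqrt{\min(N,T_0)}$-GDP up to $14\delta$.*

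*Proof:* By Theorem 4, we may assume $N>T_0$. Since $\Pr(w_0\in\mathcal W)\ge1/2$, we have $D\ge\sigma_0\ge h$. Since $\|\nabla g\|\le1/r$, we have $\beta\le1/r$, and so $b\le1/(h\beta)$ by (4). Choose an integer $N_1\in(T_0-b,T_0]$ such that $b$ divides $N-N_1$. Then $N_1>0$ and $De^{-h\beta N_1}\le h\delta^2/\sqrt d$.

Let $P$ and $P'$ be the two laws of $w_N$. Let $P''$ be its law when $\nu$ is used for the first $N-N_1$ steps and $\nu'$ afterwards. In the proof of Theorem 4, the center chains for $P$ and $P''$ use the same kernels until the switch. Hence $(P,P'')$ is $\bar\mu\sqrt{N_1}$-GDP up to $2\delta$.

Couple the runs for $P'$ and $P''$ by using the same $w_0$ and the same last $N_1$ fields. With probability at least $1-\delta$, their outputs are within $h\delta^2/\sqrt d$. After convolution with $\mathcal N(0,\delta^2\sigma^2I/d)$, their laws are therefore within $2\delta$ in TV.

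Each of $P'$ and $P''$ is within $2\delta$ of a law with convolution factor $\mathcal N(0,\sigma^2I/2)$. The extra convolution moves such a law by at most $\delta$, so it moves each of $P'$ and $P''$ by at most $5\delta$. Thus $\mathrm{TV}(P',P'')\le12\delta$. ∎

We now return to the federated scheme.

**Theorem 6** (End-to-end privacy loss). *Fix a schedule and two datasets that differ in one record of device $t$. Suppose that, for every possible broadcast, the device's local run satisfies Assumption 1 and (3) with $q=1/n_t$, and leaves $\mathcal W$ with probability at most $\delta/T$ under either dataset. Then the whole transcript of Algorithm 1 is*

$$\bar\mu\,\Big(\sum_kN_t^k\Big)^{1/2}\text{-GDP up to }2\delta .$$

*Proof:* The regularizer does not affect $C$ or $\Delta$, so $\bar\mu$ is the same in all rounds. In each active round, replace the conditional law of the device's upload by the approximation from Theorem 4. There are at most $T$ active rounds, so this changes each transcript law by at most $\sum_kN_t^k\delta/T+\delta\le2\delta$. All other messages depend on the target only through earlier uploads. Theorem 1 completes the proof. ∎

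The covariance condition depends on the data. The propose-test-release method [10] removes this dependence from the guarantee. For a dataset $\mathcal A$ on device $t$, let $\lambda(\mathcal A):=\inf_{m\in\mathcal W_r}\lambda_{\min}(C(m))$.

**Corollary 2** (Worst-case privacy). *Suppose that the hypotheses of Theorem 6, other than Assumption 1(ii), hold for all datasets. Let device $t$ take part only if*

$$\lambda(\mathcal A)+\mathrm{Lap}\Big(\frac4{n_t\epsilon_0}\Big)>\lambda+\frac4{n_t}+\frac{4\log(1/\delta)}{n_t\epsilon_0}.$$

*Put $\mu=3\sqrt{T/\lambda}/n_t$. For every $\epsilon\ge0$, the transcript is $\big(\epsilon_0+\epsilon,\ \delta_\mu(\epsilon)+2(1+e^\epsilon)\delta\big)$-DP for the records of device $t$, on all datasets.*

*Proof:* Replacing one of $n_t$ numbers in $[-1,1]$ changes their variance by at most $4/n_t$. So $\lambda(\mathcal A)$ has sensitivity at most $4/n_t$, and the test is $\epsilon_0$-DP. If $\lambda(\mathcal A)\ge\lambda$, compose the test with Theorem 6. Otherwise, both $\mathcal A$ and its neighbor pass with probability at most $\delta/2$, so their transcript laws are within $\delta$ in TV. ∎

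## VII. Evaluation

We evaluate the bounds analytically.

### A. Tightness and Necessity of the Conditions

Let $d=1$ and $\bar w=0$, and let $n$ be odd. Take linear losses, so that $\mathcal W=\mathbb R$ and $r$ is arbitrary. Half of the $n-1$ other records have gradient $+1$, and half have gradient $-1$. Fix $\mu>0$, put $T=\lfloor\mu^2n^2/4\rfloor$, and let $n\to\infty$.

*1) The leading constant is sharp.* Let the target gradient be $+1$ or $-1$. Take $\eta=\delta=n^{-1/4}$ and the smallest $\sigma_0$ allowed by (3), so that $\sigma_0=o(hn)$. Theorem 4 gives $(\mu+o(1))$-GDP up to $o(1)$. By the central limit theorem, $w_T/(h\sqrt T)$ converges to $\mathcal N(\mp\mu/2,1)$. Threshold tests therefore exclude every smaller limiting parameter.

*2) The privacy comes from sampling.* Keep the same $\sigma_0$, but set the other gradients to zero. Then $w_T=\mp(1+o(1))hT/n$ in probability, which reveals the target. The same happens if the original records are visited in complete shuffled epochs. Thus neither the covariance condition nor independent sampling can be dropped.

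*3) The initial width must be at least of order $h$.* Let the target gradient be $1$ or $1/2$, and let $\sigma_0=o(h)$. Consider the event that $w_T/h$ is farther than $1/4$ from every integer. Its probability tends to $0$ in the first case. In the second case it tends to $1/2$, the probability that the target is drawn an odd number of times. No fixed $\epsilon$ and $\delta<1/2$ are valid.

### B. Impact of Device Heterogeneity

In Theorem 6, a device's privacy depends only on its total work. The number of rounds, the division of work among them and the pattern of dropouts do not enter.

Hidden dropouts can also be the source of privacy. Suppose that a trusted server trains a shared model and publishes only the result. In each round, a fresh random set of devices responds, each runs a random number of local steps, and the server averages their updates. If these choices are i.i.d. across rounds and independent of the data, then one round is one step of (2).

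Replacing the entire dataset of a device that responds with probability $p$ changes the law of the field by at most $p$ in TV. Suppose that Assumption 1 and (3) hold with $q=p$ and $T=K$. By Theorem 4, the model after $K$ rounds is $3p\sqrt{K/\lambda}$-GDP at the device level, up to $\delta+\delta_{\rm out}$. This is the $p\sqrt K$ scaling sought in [1], obtained here with no noise beyond the initialization.

### C. Trade-off between Accuracy and Privacy

Consider one local problem with $n$ records. Let Assumption 1 hold, and let $\mathcal W$ be a convex invariant set of diameter $D$ that contains the ball of radius $r$ about $\bar w$. Fix $\mu\le1$. Take $\eta=1$ and the smallest permitted $\sigma_0$, and stop at a uniformly random time as in Theorem 3.

**Corollary 3.** *Suppose that $n$ exceeds a fixed polynomial in $1/\lambda$, $1/\mu$, $D/r$ and $\log(1/\delta)$, and also in $1/(\beta r)$ for the last row below. With the following choices, plain SGD is $\mu$-GDP up to $14\delta$. The errors are conditional on $w_0\in\mathcal W$, which has probability at least $1-\delta$.*

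| Per-record loss | $T$ | $h$ | Expected error |
|---|---|---|---|
| Nonconvex | $\lfloor\lambda\mu^2n^2/9\rfloor$ | $\sqrt{Dr/T}$ | Squared gradient norm $O\Big(\frac{\sqrt{D/r}}{\sqrt\lambda\,\mu n}\Big)$ |
| Convex | $\lfloor\lambda\mu^2n^2/9\rfloor$ | $D/\sqrt T$ | Excess empirical risk $O\Big(\frac D{\sqrt\lambda\,\mu n}\Big)$ |
| $\beta$-strongly convex | $\lceil D^2/h^2\rceil$ | $\frac{18\log(n/\delta)}{\beta\lambda\mu^2n^2}$ | Excess empirical risk $O\Big(\frac{\log(n/\delta)}{\beta\lambda\mu^2n^2}\Big)$ |

*Proof:* In each row, $h/r$ and $q=1/n$ decrease polynomially in $n$, while $L$ grows logarithmically. Hence (3) and Assumption 2 hold beyond a polynomial threshold. The errors follow from Theorem 3. Since $\bar\mu\le3/(n\sqrt\lambda)$, Theorem 4 gives privacy in the first two rows.

In the last row, $\beta I\preceq\nabla g\preceq I/r$ and $h\le r$, so every step is a $(1-h\beta)$-contraction. Moreover, $D\beta\le2$ and $\lambda\sqrt d\le1$. These give $T_0\le2\log(n/\delta)/(h\beta)=\lambda\mu^2n^2/9$, and Theorem 5 applies. ∎

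For $\lambda\asymp1/d$ and $\mu\asymp\epsilon/\sqrt{\log(1/\delta)}$, the last two rows are $D\sqrt d/(n\epsilon)$ and $d/(\beta n^2\epsilon^2)$, up to logarithmic factors. These are the optimal rates for private empirical risk minimization [11].

## VIII. Related Work

Federated multi-task learning with stragglers was introduced in [7]. Hu et al. [1] added Gaussian perturbations and credited heterogeneity through the moments accountant of [3]. Their experiments use dual coordinate ascent with the hinge loss. Our results concern primal SGD with smooth losses and do not cover that solver.

The closest studies of the intrinsic privacy of SGD are empirical or treat one average at a time. Hyland and Tople [4] compare the variation due to random seeds with the variation due to one record. Leemann, Pawelczyk and Kasneci [12] obtain membership inference guarantees for randomly drawn data by applying a central limit approximation to each large batch. Azize and Basu [13] identify the Mahalanobis distance as the asymptotic leakage of an empirical mean with independent coordinates. Our $\mu_*$ is the same kind of quantity. We know of no earlier nontrivial DP guarantee for the exact output of multi-epoch SGD on a fixed finite dataset.

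Other sources of built-in privacy include random data [14], Gaussian projections [15], zeroth-order gradient estimators [16] and Langevin noise [17]. Hidden-state analyses [18], [19] show amplification and saturation of the privacy loss, but require Gaussian noise in every step. Theorem 5 is an analogue of the saturation result in [19] without that noise. Neu et al. [20] study the generalization of SGD through an auxiliary perturbed trajectory and pay a sensitivity term for the perturbation. Our auxiliary chain reproduces the actual output law in TV.

Diffusion approximations of SGD are weak approximations [21]. TV approximations of Markov chains by diffusions usually assume that the increments have a density or an absolutely continuous component [22], [23]. Lemma 2 is instead an approximate intertwining of Markov kernels, in the sense of Rogers and Pitman [24]. Its proof uses the contour shifts of classical local limit theory. The principle that random contractions can sustain smoothness across scales also appears in the study of self-similar measures [25].

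## IX. Conclusion

We have proved that the sampling randomness of SGD can serve as its privacy mechanism. A Gaussian initialization supplies smoothness once, and sampling renews it throughout training. The resulting guarantee has a sharp leading constant, allows arbitrary local workloads, and recovers the accuracy of noisy SGD on well-conditioned data.

The exponents in (3) are not optimized and are too large for a practical accountant. The covariance condition also excludes models with more parameters than records, unless training has further randomness. Reducing the exponents and treating singular covariance remain open.

## Appendix A: Proof of Lemma 1

Put $\alpha:=aR$ and $\rho_k:=7R+9a(b-k)$, so that $\rho_k\le16ab$. Fix $\|z\|<6R$ and $|s|<S$.

If $\|x\|<16ab$, then $\sigma\|x\|<16bh\le16\alpha^2r<r$ by (4). So $f$ is holomorphic at $x$, and the Schwarz lemma gives $\|f(x)-f(0)\|\le32\alpha^2$.

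The complex measure $\nu_s$ has total mass $1$. The variation norm of $\nu_s-\nu$ is at most $2qS=2a\lambda/R\le2\alpha$. Hence $\nu_s$ has variation norm at most $2$, and $\|\bar f_s-\bar f_0\|\le2\alpha$.

Let $\xi:=a\,z\cdot(f(0)-\bar f_s)=O(\alpha)$. Taylor expansion gives

$$\chi_f=1+\xi+\tfrac12\xi^2-\tfrac{a^2}2z\cdot Cz+O(\alpha^3).$$

We have $\int\xi\,d\nu_s=0$. Replacing $\nu_s$ by $\nu$ and $\bar f_s$ by $\bar f_0$ shows that $\int\xi^2d\nu_s=a^2z\cdot Cz+O(\alpha^3)$. Therefore

$$\int\chi_f\,d\nu_s=1+O(\alpha^3),\qquad \int|\chi_f|\,d|\nu_s|\le4.\tag{8}$$

By induction, $U_k$ is bounded and jointly holomorphic for $\|x\|<\rho_k$. Let $E_k$ be the supremum of $|U_k-1|$ on this domain. For $\|x\|<\rho_{k+1}$, suppressing $z$ and $s$, write

$$U_{k+1}(x)-1=\big(U_k(x)-1\big)+\int\chi_f\big(U_k(x+af(x))-U_k(x)\big)d\nu_s+U_k(x)\Big(\int\chi_f\,d\nu_s-1\Big).$$

Apply (1) to $\psi(\zeta):=U_k(x+\zeta af(x))-1$, which is holomorphic and bounded by $E_k$ for $|\zeta|\le9$. Together with (8), this bounds the second term by $E_k-|U_k(x)-1|$. The first two terms together thus have modulus at most $E_k$. The third term is $O(\alpha^3)(1+E_k)$.

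It follows that $1+E_{k+1}\le(1+E_k)(1+O(\alpha^3))$. Since $E_0=0$ and $b\alpha^3\le\kappa$, we obtain $E_B=O(B\alpha^3)=O(\kappa B/b)$. ∎

## Appendix B: Proof of Lemma 2

Put $\vartheta:=2^{d/2}e^{-R^2/64}$. Since $\mathbb Ee^{\|Z\|^2/4}=2^{d/2}$, we have $\Pr(\|Z\|>R/4)\le\vartheta$.

*Step 1: A truncated contour shift.* Let $H$ be holomorphic and bounded by $2$ near $\{x+iy:\|x\|,\|y\|\le R\}$. We claim that, for every $\omega\in\mathbb R^d$,

$$\hat{\mathbb E}\big[e^{i\omega\cdot Z}H(Z)\big]=\mathbf 1\{\|\omega\|\le R\}\,e^{-\|\omega\|^2/2}\,\hat{\mathbb E}H(Z+i\omega)+O(\vartheta).\tag{9}$$

For $\omega\ne0$, write $Z=Z_\perp+\zeta u$ with $u=\omega/\|\omega\|$. Given $Z_\perp$, the event $\|Z\|\le R$ restricts $\zeta$ to $[-\zeta_0,\zeta_0]$, where $\zeta_0^2=R^2-\|Z_\perp\|^2$. Move this segment up to height $\min(\|\omega\|,R)$.

At height $y$, the factor $e^{-\zeta^2/2+i\|\omega\|\zeta}$ has modulus at most $e^{-(\operatorname{Re}\zeta)^2/2-y^2/2}$. The two vertical sides therefore contribute $O(e^{-\zeta_0^2/2})$, and

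$$\mathbb E\big[e^{-\zeta_0^2/2};\ \|Z_\perp\|\le R\big]\le e^{-R^2/4}\,\mathbb Ee^{\|Z_\perp\|^2/4}\le\vartheta.\tag{10}$$

If $\|\omega\|\le R$, the top side gives the main term of (9). Otherwise it gives $O(e^{-R^2/2})$.

*Step 2: Two consequences of the Gaussian start.* Condition on the fields, so that $X_B=\Psi(Z)$ for a fixed map $\Psi$. This map is holomorphic for $\|x\|<r/(2\sigma)$, is real at real points, and satisfies $\|\Psi(x)-x\|\le ab$. Cauchy's estimate gives $\|\nabla\Psi-I\|\le4bh/r\le1/4$ for $\|x\|<r/(4\sigma)$. By (4), this radius exceeds $3R$. A second application gives

$$\|\nabla\Psi-I\|\le\tfrac14,\qquad \|\nabla^2\Psi\|\le\tfrac14\qquad\text{for }\|x\|\le2R.\tag{11}$$

First, let $\|\omega\|>R$. For real $\|x\|\le R$ and $0\le y\le R$, (11) gives $\operatorname{Im}\big(u\cdot\Psi(x+iyu)\big)\ge3y/4$. Use the contour of Step 1 for $e^{-\zeta^2/2}e^{i\omega\cdot\Psi}$. At height $y$, its modulus is at most $e^{-(\operatorname{Re}\zeta)^2/2-Ry/4}$. With (10), this yields

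$$\mathbb Ee^{i\omega\cdot X_B}=O(\vartheta)\qquad\text{for }\|\omega\|>R.\tag{12}$$

Second, for every $y\in\mathbb R^d$,

$$\mathrm{TV}(X_B,X_B+y)=O(d\|y\|+\vartheta).\tag{13}$$

To see this, take a smooth cutoff $0\le\pi\le1$ that equals $1$ on $\|x\|\le R$, is supported in $\|x\|<2R$, and has gradient at most $1$. Put $\Gamma:=\pi\,(\nabla\Psi)^{-1}y$. For any smooth test function $|\phi|\le1$, Gaussian integration by parts and (11) give

$$\mathbb E\big[\pi(Z)\,y\cdot\nabla\phi(\Psi(Z))\big]=\mathbb E\big[\phi(\Psi(Z))\,(Z\cdot\Gamma-\operatorname{div}\Gamma)\big]=O(d\|y\|).$$

Apply this to the translates of $\phi$ along the segment from $0$ to $y$, and integrate. Removing the cutoff costs $O(\vartheta)$, which proves (13). Both (12) and (13) remain true after averaging over the fields.

*Step 3: The characteristic function.* Let $Y:=X_B-Ba\bar f_s$. For $\|\omega\|\le R$, apply (5) with $z=i\omega$, and then (9) with $H=U_B(\cdot,i\omega,s)$. Since $Ba^2C+I=V+vI$,

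$$\mathbb Ee^{i\omega\cdot Y}=e^{-\omega\cdot(V+vI)\omega/2}F_s(i\omega)+O(\vartheta).$$

Define $\hat k(\omega):=e^{-\omega\cdot V\omega/2}F_s(i\omega)$ when $\|V^{1/2}\omega\|\le R$, and $\hat k(\omega):=0$ otherwise. Then, for all $\omega\in\mathbb R^d$,

$$\mathbb Ee^{i\omega\cdot Y}=\hat k(\omega)\,e^{-v\|\omega\|^2/2}+O(\vartheta).\tag{14}$$

Indeed, for $\|\omega\|\le R$ the truncation costs $O(e^{-R^2/2})$. For $\|\omega\|>R$, both sides are $O(\vartheta)$, by (12) and $V+vI\succeq I$.

*Step 4: Inversion.* Let $k$ be the inverse Fourier transform of $\hat k$. A change of variables gives

$$k(V^{1/2}x)=(\det V)^{-1/2}\varphi(0)\,\mathbb E\big[e^{-ix\cdot Z}F_s(iV^{-1/2}Z);\ \|Z\|\le R\big].$$

The prefactor is at most $1$, because $V\succeq I/2$. By (9),

$$k(V^{1/2}x)=(\det V)^{-1/2}\varphi(x)A_s(x)\mathbf 1\{\|x\|\le R\}+O(\vartheta).$$

Define a nonnegative function $p$, of integral at most $2$, by

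$$p(V^{1/2}x):=(\det V)^{-1/2}\varphi(x)A_s(x)\mathbf 1\{\|x+s\theta\|\le R/2\}.$$

By (6), the two indicators differ only where $R/4<\|x\|\le R$. Hence $\sup|k-p|=O(\vartheta)$. After normalization, $p$ is exactly the density of $\mathcal K_s(m)$ in the coordinates of $Y$.

*Step 5: Total variation.* Put $\tau:=\delta/(C_1Td^{3/2})$. Let $p_\tau$ be the density of $Y+\tau Z'$, where $Z'$ is an independent copy of $Z$. Let $\tilde p_\tau:=p*\mathcal N(0,(v+\tau^2)I)$.

Multiply (14) by $e^{-\tau^2\|\omega\|^2/2}$ and invert. Together with Step 4, this gives $\sup|p_\tau-\tilde p_\tau|=O(\vartheta\tau^{-d})$.

When $\|Z\|\le R$, we have $\|Y\|\le R+2ab$. Also, $p$ is supported in the ball of radius $R\sqrt{2/\lambda}\le2ab$. Both $p_\tau$ and $\tilde p_\tau$ therefore have mass $O(\vartheta)$ outside the ball of radius $4ab$, and

$$\|p_\tau-\tilde p_\tau\|_1=O\big(\vartheta(8ab/\tau)^d\big).$$

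By (13), removing $\tau Z'$ changes the law of $Y+\tau Z'$ by $O(d^{3/2}\tau+\vartheta)$. Removing it from $\tilde p_\tau$ costs $O(\sqrt d\,\tau)$, since $v\ge1/2$. Thus the variation norm of the difference between the law of $Y$ and $p*\mathcal N(0,vI)$ is

$$O\big(d^{3/2}\tau+\vartheta(8ab/\tau)^d\big).\tag{15}$$

Since $d\le1/\lambda$ and $ab\le\sqrt2R^3/(\lambda^2\kappa)$, we have $\log(8ab/\tau)=O(L+\log(C_1/c_1))$. On the other hand, $\vartheta=2^{d/2}e^{-C_1dL/64}$. For large $C_1$, the quantity (15) is therefore $O(\delta/(C_1T))$. It also bounds $|\int p-1|$, so normalizing $p$ at most doubles the error. The result is at most $\delta/T$ for large $C_1$. ∎

## Appendix C: Proof of Corollary 1

In a block centered at $m$, replace each field by its Taylor polynomial of degree $k-1$ at $m$. On the complex ball of radius $r$, this polynomial is bounded by $\frac12\sum_j(\sqrt2/4)^j\le1$. The replacement preserves $C(m)$ and $\Delta(m)$ and does not increase $\mathrm{TV}(\nu,\nu')$. Lemmas 1–3 use Assumption 1 only at $m$, so they apply to the polynomial fields.

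If $\|Z\|\le R$, both the true and the polynomial trajectory stay within $\sigma R+bh\le2bh$ of $m$. There the two fields differ by at most $(bh/r)^k$. By the discrete Grönwall inequality, the outputs differ by at most $2ab(bh/r)^k$ in units of $\sigma$.

The chain rule gives (11) at real points for the true block map, so (13) holds for both outputs. Add $\tau Z'$ to both, with $\tau$ as in Step 5, compare the resulting Gaussians, and remove it again. The TV distance between the two outputs is then

$$O\big(d^{3/2}\tau+\vartheta+ab\,(bh/r)^k/\tau\big).$$

This is at most $\delta/T$ for large $C_1$ and small $c$. Lemma 2 thus holds with error $2\delta/T$, and the proof of Theorem 4 is otherwise unchanged. ∎
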